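# Inapproximability of Optimal Multi-Robot Path Planning on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu proved that multi-robot path planning on planar graphs is NP-hard for four objectives, and asked whether approximation schemes exist. We show that the minimum total distance is NP-hard to approximate within $N^{1/3-\varepsilon}$ on $N$-vertex grid graphs with obstacles, for every $\varepsilon>0$. If exactly one vertex is empty, as in the 15-puzzle, or if none is, it remains NP-hard to approximate within $N^{1/(\log\log N)^c}$ for some constant $c$. For total arrival time and maximum distance we prove constant-factor lower bounds on planar graphs. Together with a known bound for makespan, this rules out a polynomial-time approximation scheme for each of the four objectives unless P = NP.

**Index Terms:** hardness of approximation, multi-robot path planning, planar graphs, pebble motion, 15-puzzle.

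## I. Introduction

This paper concerns how closely an efficient algorithm can approach the optimum in multi-robot path planning on planar graphs. Labeled robots occupy distinct vertices and must reach prescribed goals without colliding. Yu [1] showed that exact minimization is NP-hard for total arrival time, makespan, total distance and maximum distance. Our main result replaces NP-hardness for total distance by inapproximability within a polynomial factor.

**Motivation and related work.** Planners for large fleets usually settle for near-optimal solutions, and NP-hardness alone does not exclude these. Feasibility is decidable in polynomial time [2], [3], [4]. Exact optimization is NP-hard on general graphs [6], planar graphs [1], grids [5], [7], [8], [9], and even subdivided stars, as Geft recently showed [10]. On grids *without* obstacles, constant-factor approximations are known for the number of moves in the $(n^2-1)$-puzzle [5] and for makespan [8].

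The lower bounds on approximation that we know of in this model are small constants. Makespan is hard to approximate below $4/3$ on general graphs [11]; see also [13]. Fioravantes et al. [12, Theorem 4] proved that deciding makespan two is NP-complete on planar graphs, which gives a lower bound of $3/2$. For the related problem of moving one robot among movable obstacles, Papadimitriou et al. [14] proved APX-hardness on general graphs.

**Contributions.** Let $N$ be the number of vertices. We prove that the following are NP-hard.

1. Approximating total distance within $N^{1/3-\varepsilon}$ on grid graphs with obstacles, even when the task is only to exchange two robots (Theorem 2).
2. Approximating total distance within $N^{1/(\log\log N)^c}$, for some constant $c$, on such graphs with exactly one empty vertex or with none (Theorem 3).
3. Approximating total arrival time within some constant greater than one on subdivided stars (Theorem 1).
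4. Approximating maximum distance within any factor below $4/3$ on planar graphs of treewidth two (Theorem 4).

The first two are the main results, and both persist with only two groups of interchangeable robots. In particular, the constant-factor approximation of [5] cannot be extended to boards with obstacles unless P = NP. The last two results, together with [12], complete the answer to the question that closes [1].

Several ingredients come from earlier work. A robot needs empty vertices or a cycle to pass a long corridor, a fact central to [3] and [14]. Our encoding of formulas by parallel routes resembles reductions for labeled path problems [15]. The gap behind Theorem 3 comes from [16] and [17]. Theorem 1 adapts the stack construction of [10], and Theorem 4 uses the link between buffer size and vertex separation found in [19].

**Organization.** Section II fixes the model. Section III treats time objectives. Section IV, which can be read independently of it, treats distance objectives. Section V concludes.

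## II. Multi-Robot Path Planning on Planar Graphs: Model and Objectives

### A. The planning problem

Let $G$ be a connected planar graph with $N$ vertices. A *configuration* places the robots on distinct vertices, and an unoccupied vertex is a *hole*. In one time step each robot waits or traverses an edge. No two robots may arrive at the same vertex or traverse one edge in opposite directions. A *plan* is a sequence of steps from a given start configuration to a given goal configuration.

A *move* is one edge traversal by one robot. A *slide* is a step in which a single robot moves, necessarily into a hole. The model also allows a *rotation*, in which all robots on a cycle advance together. A *grid graph* is a finite connected induced subgraph of the square lattice.

### B. Objectives and approximation

The *arrival time* of a robot is the earliest time from which it stays at its goal. As is standard (see [10]), a robot may visit and leave its goal before then, and we read the definition in [1] in this way. The four objectives are:

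- *total time*, the sum of the arrival times;
- *makespan*, the largest arrival time;
- *total distance*, the number of moves;
- *maximum distance*, the largest number of moves made by one robot.

An $\alpha$-approximation returns, for every solvable instance, a plan of cost at most $\alpha$ times the optimum. All instances constructed below are solvable.

## III. Inapproximability of Time-Optimal Formulations

A *subdivided star* consists of paths, called *legs*, attached to a center $o$. The *front* of a leg is the end next to $o$.

**Theorem 1.** *There is a constant $\delta>0$ such that approximating the minimum total time within $1+\delta$ is NP-hard on subdivided stars.*

As in [10], legs act as stacks, and cyclic precedence constraints force some robots to use the center twice. We add a long line of robots that cannot finish before all the others. This makes total time essentially a fixed multiple of makespan.

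*Proof.* Let $H$ be a cubic graph with $n$ vertices and vertex cover number $\tau$. Approximating $\tau$ within some constant greater than one is NP-hard [20]. Regard each edge as two opposite arcs. Create a robot $z_v$ for each vertex $v$ and robots $a_e,b_e,c_e$ for each arc $e$. The legs are as follows.

- Each vertex $v$ has a source leg and a target leg with four vertices each. The source leg holds $z_v$ in front of the robots $a_e$ for the arcs leaving $v$. The target leg has the goal of $z_v$ in front of the goals of the robots $c_e$ for the arcs entering $v$.
- Each arc $e$ has a source leg and a target leg with two vertices each. The source leg holds $b_e$ in front of $c_e$. The target leg has the goal of $b_e$ in front of the goal of $a_e$.
- There are $n$ parking legs with one vertex each.
- A supply leg holds $11n+1$ *fillers* followed by $n^2$ *trailers*. In order, the fillers' goals are the $11n$ source and parking vertices, each leg from back to front, and finally $o$. The trailers' goals are the first $n^2$ vertices of the supply leg, in unchanged order.

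The center, the target legs and the parking legs start empty. Put $K=21n+1+\tau$.

*Lower bound.* Let $\theta$ be the latest arrival time among the $21n+1$ robots that are not trailers. Each of them occupies $o$ at some time in $\{1,\dots,\theta\}$. Call it *direct* if there is exactly one such time.

For an arc $e=(v,u)$, if $z_v,a_e,b_e,c_e,z_u$ are all direct, the legs force them to occupy $o$ in that order. This cannot hold for both arcs of an edge. Assign each non-direct robot among these to its vertex, or to the tail of its arc. The assigned vertices form a vertex cover, so $\theta\ge K$.

Once a trailer has arrived, no robot enters or leaves the part of the tree on the center's side of it. That part is full in the goal configuration, so it is already full. Nothing can move in a full tree, because the moving robots would have to form cycles. Every trailer therefore arrives at time $\theta$ or later, and the total time is at least $n^2K$.

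*Upper bound.* Let $C$ be a minimum vertex cover. Perform the following trips through $o$, emptying legs from the front and filling them from the back.

1. Park $z_v$ for each $v\in C$.
2. For each arc $e$ with tail in $C$, deliver $a_e$ and then $b_e$.
3. For each $v\notin C$, deliver the robots $c_e$ for the arcs entering $v$, then $z_v$, then $a_e$ and $b_e$ for each arc leaving $v$.
4. For each $v\in C$, deliver the robots $c_e$ for the arcs entering $v$, and then $z_v$.
5. Deliver the fillers.

Step 3 is possible because every neighbor of $v$ lies in $C$. There are $K$ trips. Let the $j$th occupy $o$ at time $j$ and continue without stopping. Whenever a robot leaves a leg, those behind it advance. No trip enters the leg from which the next trip starts, so there are no collisions. Every robot arrives by time $K+4$, and the total time is at most $(n^2+21n+1)(K+4)$.

The optimum is thus $(1+O(1/n))\,n^2K$. Since $\tau\ge n/2$, we have $K\le44\tau$. A $(1+\delta)$-approximation would determine $\tau$ within a factor $1+44\delta+O(1/n)$, which is NP-hard for small enough $\delta$. □

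## IV. Inapproximability of Distance-Optimal Formulations

Our first goal is the following theorem.

**Theorem 2.** *For every $\varepsilon>0$, approximating the minimum total distance within $N^{1/3-\varepsilon}$ is NP-hard on grid graphs. This holds even if the start and goal configurations differ only by the exchange of two robots.*

We give a sketch, then describe a family of grid graphs that also serves for Theorem 3, and then prove the theorem.

### A. Reducing Vertex Cover to total distance: a sketch

Each vertex of a Vertex Cover instance becomes a long horizontal path, called a *wire*. The wires are far apart, and vertical strips of width three cross them. A robot can travel along a strip with the help of one hole. At certain places, however, it must follow a wire for about $d$ steps. Passing such a *gate* is cheap only if about $d$ holes are available near that wire.

For each edge, a designated robot must pass a gate on the wire of one of its endpoints. We provide enough holes for $k$ wires but not for $k+1$. If a cover of size $k$ exists, the holes are distributed once and then follow their wires. Otherwise, every pass through the edge list forces expensive traffic between wires. Repeating the list $d$ times creates the gap.

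Wires and strips simply meet at common vertices. No crossover gadget is needed, because it is expensive for a robot to follow a wire from one route to the next.

### B. The board

Fix positive integers $w,d,D,L$ and sets $T_1,\dots,T_M\subseteq\{1,\dots,w\}$. Number the rows of the lattice downward, and put
$$\Lambda=2L+3,\qquad Y=(w+1)\Lambda,\qquad S=w(d+4)+D+4 .$$

1. *Route* $j$ starts in column $jS$ of row $0$ and descends to row $Y+4$. On reaching row $i\Lambda$ with $i\in T_j$, it makes a *jog* of $d+4$ steps to the right before continuing down.
2. *Wire* $i$, for $1\le i\le w$, is the shortest segment of row $i\Lambda$ containing all route vertices in that row.
3. A *top link* or *bottom link* is a segment of row $0$ or row $Y$, respectively, joining two consecutive routes. Each reduction specifies which links are present.
4. The *spine* is the union of the links and the vertical segments of the routes, including their endpoints.

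The *board* is the grid graph induced by the wires and all lattice points within $\ell_\infty$-distance one of the spine. It has $O(MY+wMS)$ vertices and diameter $O(Y+MS)$.

```
     route j                      route j+1
       .|.                           .|.
       .|.        ...                .|.
 ~~~~~~.|.========.|.~~~~~~~~~~~~~~~~.|.~~~~~~   wire i
       ...        .|.                .|.
                  .|.                .|.
```

*Fig. 1. The board near wire $i$, where $i\in T_j$ and $i\notin T_{j+1}$. Bars show the spine and dots its surroundings. Equals signs show a gate and tildes show spacers.*

A *corridor* is a maximal path of wire vertices at $\ell_\infty$-distance more than one from the spine. There are two kinds. A *gate* lies within a jog and has exactly $d$ edges. A *spacer* lies between consecutive routes and has at least $D$ edges.

A robot *crosses* a corridor if it travels from one end to the other without leaving it. A corridor can be entered only at its ends, and each end has one outside neighbor. Hence, if deleting some corridors separates two vertices, a robot traveling between them crosses one of those corridors.

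The following lemma gives both of our lower bounds on total distance. It applies to all plans, including those with rotations.

**Lemma 1.** *Suppose the board has $h$ holes. Suppose that during some time interval, for each wire $i$ in a set $I$, a robot crosses a corridor of wire $i$ with at least $\ell_i$ edges. Then the number of moves in that interval is at least*
$$L\Big(\sum_{i\in I}\ell_i-h\Big).$$

*Proof.* For $1\le\rho\le L$, let the band $B_i(\rho)$ consist of the board vertices within $\rho$ rows of wire $i$. Each corridor vertex of wire $i$ is the only vertex of this band in its column. Let $h_i$ be the number of holes in $B_i(L)$ when the interval begins. Bands of different wires are disjoint, so $\sum_i h_i\le h$.

Fix $i\in I$ and $\rho$. Let $r$ cross the corridor between times $t'$ and $t''$, say from left to right. For $t'\le t\le t''$, let $A(t)$ be the set of vertices of $B_i(\rho)$ strictly to the right of $r$. Then
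$$|A(t'')|\le|A(t')|-\ell_i .$$
A robot in $A(t)$ that is still in the band at time $t+1\le t''$ lies in $A(t+1)$. Otherwise it would meet $r$ or exchange places with it.

Count the moves that leave $B_i(\rho)$ during the interval. Let $f'$ of them occur before $t'$, and $f''$ between $t'$ and $t''$. At time $t'$ the band has at most $h_i+f'$ holes. Consequently $A(t'')$ contains at least $|A(t')|-h_i-f'-f''$ robots. Comparing this with its size gives $f'+f''\ge\ell_i-h_i$.

A move leaving $B_i(\rho)$ starts exactly $\rho$ rows from wire $i$, so it is counted for only one pair $(i,\rho)$. Summing over all pairs proves the lemma. □

For upper bounds we *mark* some robots and temporarily ignore the identities of the others.

**Lemma 2.** *Suppose the marked robots stand on spine vertices at pairwise $\ell_\infty$-distance at least two. Let $u$ be a hole, and let $v$ hold an unmarked robot. Then at most $2\operatorname{dist}(u,v)$ slides of unmarked robots make $v$ empty and $u$ occupied, leaving all other holes where they were.*

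*Proof.* Take a shortest path from $u$ to $v$. The eight lattice points around a marked robot belong to the board and hold no marked robot. Wherever the path passes through a marked robot, replace those two edges by at most four edges around it. Shorten the resulting walk to a simple path.

Let $u=u_0,u_1,\dots,u_k$ be the holes on this path, in order. By successive slides, shift the hole at $u_k$ to $v$, then the hole at $u_{k-1}$ to $u_k$, and so on. Each edge of the path is used once. □

We call this *sending* a hole. A marked robot can *walk* along the spine with one hole, its *escort*, provided it keeps its distance from the other marked robots. Before each step we send the escort to the next vertex. Once the escort has been fetched, each step costs at most five slides.

### C. Reducing Vertex Cover to total distance: the details

Let $H$ have vertices $1,\dots,w$ and $m\ge1$ edges, and let $1\le k\le w$. Put $p=w+m$. For an integer constant $\gamma>3$, set
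$$d=p^\gamma,\qquad L=d^2,\qquad D=(k+1)d,\qquad h=k(d+4)+1 .$$
Since $p\ge3$, we have
$$(k+1)d-h=d-4k-1\ge d/2. \tag{1}$$

Write down $d$ consecutive copies of the edge list of $H$. For each entry $\{u,v\}$, create a *triple* of routes with sets $\{u\}$, $\{v\}$ and $\emptyset$, in this order. Thus $M=3md$.

Within a triple, join the first and second routes by both a top and a bottom link. Join the second and third by a bottom link. Join the third route to the first route of the next triple, if there is one, by a top link.

Leave $h$ vertices of the leftmost spacer of wire $1$ empty, which is possible by (1). Put a robot on every other vertex. Let $r$ and $r'$ be the robots in row $0$ of routes $1$ and $M$, respectively. The goal is to exchange $r$ and $r'$ and leave every other robot where it started.

The quantities $M$, $S$ and $h$ are $O(pd)$, and $Y=O(pd^2)$. Hence $N=O(p^3d^3)$, and the construction takes polynomial time.

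*Proof of Theorem 2.* Suppose first that $H$ has a vertex cover $C$ of size $k$. Mark $r$ and $r'$. For each $i\in C$, gather a *pool* of $d+4$ holes in the leftmost spacer of wire $i$. The remaining hole is the escort of $r$. This preparation takes $O(h(Y+S))$ slides.

The robot $r$ now passes the triples from left to right. In each it descends a route with set $\{i\}$ for some $i\in C$, follows the bottom links, and climbs the third route. It walks along the spine everywhere except at the jog. When it reaches the left end of the jog, we do the following.

1. Send the holes of pool $i$ to the other $d+4$ vertices of the jog.
2. Slide $r$ to the right end of the jog.
3. Send the holes behind it on the jog to the next spacer on the right, and fetch the escort.

The walking takes $O(M(Y+S))$ slides in all. Each pool advances along its wire from left to right, apart from $O(S)$ steps per triple. The pools therefore take $O(kdMS)$ slides.

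Stop $r$ in row $2$ of route $M$, two steps below $r'$. Send one hole to the vertex between them and another to a horizontal neighbor of that vertex. Six slides now exchange the two robots: $r$ steps aside, $r'$ passes, and $r$ takes its place.

Finally, undo all slides made before this exchange, in reverse order. The exchange changed only the identities at two occupied vertices. The result is therefore the start configuration with $r$ and $r'$ exchanged. The total distance is
$$O\big((h+M)(Y+S)+kdMS\big)=O(p^3d^3). \tag{2}$$
The same procedure with a single pool, sent to each gate when needed, shows that the instance is solvable for every $H$.

Now suppose that $H$ has no vertex cover of size $k$, and consider any plan. Put $t_0=0$. For $1\le b\le d$, let $t_b$ be the first time at which $r$ is in the column of route $3mb$, the last route of the $b$th copy. Then $t_0<t_1<\dots<t_d$. We claim that each interval $[t_{b-1},t_b]$ contains at least $Ld/2$ moves.

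If $r$ crosses a spacer in this interval, the claim follows from Lemma 1 and (1), because $D=(k+1)d$.

Otherwise, take any triple of the $b$th copy. Deleting its two gates and all spacers separates the positions of $r$ at times $t_{b-1}$ and $t_b$. So $r$ crosses one of these two gates during the interval. The wires on which it crosses gates thus form a vertex cover of $H$, and there are at least $k+1$ of them. Lemma 1 and (1) again give the claim.

Every plan therefore has at least $d\cdot Ld/2=d^4/2$ moves. The ratio of this bound to (2) is $\Omega(p^{\gamma-3})$, while $N=O(p^{3\gamma+3})$. Choose $\gamma$ with $(\gamma-3)/(3\gamma+3)>1/3-\varepsilon$. An $N^{1/3-\varepsilon}$-approximation then decides Vertex Cover for all sufficiently large $p$. □

### D. One hole or none

The preceding reduction encodes a choice in the placement of many holes, which is impossible in the 15-puzzle. The same board supports a second mechanism: one rotation of a long cycle carries many robots through their gates at once.

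**Theorem 3.** *There is a constant $c$ such that approximating the minimum total distance within $N^{1/(\log\log N)^c}$ is NP-hard on grid graphs with exactly one hole. The same holds for grid graphs with no hole.*

We reduce from depth-three Minimum Monotone Satisfying Assignment, a problem equivalent to Red-Blue Set Cover. An instance is a formula
$$\Phi=\bigwedge_{j=1}^{m}\ \bigvee_{T\in\mathcal T_j}\ \bigwedge_{i\in T}y_i$$
with nonempty *clauses* $\mathcal T_j$ and nonempty *terms* $T$. Let $\operatorname{opt}(\Phi)$ be the least number of true variables in a satisfying assignment. Let $p\ge2$ be the number of variable occurrences. We assume that every variable occurs.

**Lemma 3.** *Given $\Phi$ and $h\in\{0,1\}$, one can construct in polynomial time a number $U$ and an instance on a grid graph with $h$ holes whose minimum total distance is $\Theta(U\cdot\operatorname{opt}(\Phi))$. The implied constants are absolute.*

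*Proof.* Let the variables be $y_1,\dots,y_{w-1}$. The routes are one with set $\emptyset$, then one for each term, listed clause by clause, and then another with set $\emptyset$. Join consecutive routes of the same clause by top and bottom links. Set
$$d=p^2,\qquad D=wd,\qquad L=MS,\qquad U=dL .$$
The board has $O(p^6)$ vertices and diameter $O(pL)$.

On the first route of clause $j$, let $s_j,g_j,g'_j,g''_j$ be the vertices in rows $0,Y,Y+2,Y+4$. Three robots must travel as follows:
$$r_j:\ s_j\to g'_j,\qquad r'_j:\ g'_j\to g''_j,\qquad r''_j:\ g''_j\to s_j .$$
If $h=1$, the top vertex of route $1$ is empty. Every other vertex holds a robot whose goal is its start.

*Lower bound.* Suppose a plan crosses no spacer, and let $I$ be the set of wires on which it crosses a gate. Setting $y_i$ true for $i\in I$ satisfies $\Phi$. If it failed clause $j$, every route of that clause would have an uncrossed gate. These gates and the spacers would separate $s_j$ from $g'_j$, which is impossible.

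Lemma 1 now gives at least $L(d\operatorname{opt}(\Phi)-1)\ge U\operatorname{opt}(\Phi)/2$ moves. If the plan does cross a spacer, the same bound follows from $D\ge d\operatorname{opt}(\Phi)$.

*Upper bound for $h=1$.* Fix an optimal assignment, and choose a satisfied term in each clause. Mark all robots $r_j,r'_j,r''_j$. Walk each $r_j$ along the top links to its chosen route. Then do the following for each true variable $y_i$, in increasing order of $i$.

1. Walk every $r_j$ whose chosen term contains $i$ to the left end of its jog on wire $i$.
2. Let $Z_i$ be the rectangular cycle formed by wires $i$ and $i+1$ and routes $1$ and $M$. Send the hole to its lower left corner.
3. Lead the hole $d+4$ times around $Z_i$, in the direction that runs from right to left along wire $i$.

The only marked robots on $Z_i$ are those from step 1. Each lap moves each of them one step to the right, so they finish at the right ends of their jogs.

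After the last true variable, walk each $r_j$ down to row $Y$ and along the bottom links to $g_j$. Call everything so far the *forward phase*. Marked robots stay at $\ell_\infty$-distance at least two throughout it.

Each $Z_i$ has length $2(M-1)S+2\Lambda=O(L)$, so the laps take $O(U\operatorname{opt}(\Phi))$ slides. There are also $O(p)$ walks and transfers of the hole, each taking $O(pL)$ slides. Together these contribute $O(p^2L)=O(U)$.

Next, for each $j$, consider the $3\times7$ block of board vertices centered at $g'_j$. Send the hole into this block. On a $3\times7$ grid, slides realize every even permutation of the robots that fixes the hole [2]. So a constant number of slides performs the 3-cycle $g_j\to g'_j\to g''_j\to g_j$. Then undo the sending of the hole. Over all $j$ this takes $O(U)$ slides and has no effect besides the 3-cycles.

Finally, run the forward phase backward. This restores all unmarked robots and carries $r''_j$ from $g_j$ to $s_j$, completing the plan.

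*Upper bound for $h=0$.* Use the same plan with rotations. A marked robot takes a step along the spine by the rotation of a unit square containing that edge. This square holds no other marked robot. Each lap around $Z_i$ becomes one rotation of $Z_i$.

For the 3-cycles, consider a block with two rows and three columns. Rotate its right square clockwise, then its left square clockwise, and then its boundary counterclockwise. This exchanges the last two robots of the bottom row and fixes the other four. Reflected and transposed copies of this operation generate every permutation of the $3\times7$ block. □

It remains to supply a gap for $\operatorname{opt}(\Phi)$. This step is known: it is the reduction of Dinur and Safra [16] applied to the following result (see also [18]). We include it for completeness.

**Fact** (Dinur, Harsha and Kindler [17, Theorem 5.1]). *For some constant $\beta$, every language in NP has a probabilistically checkable proof with the following parameters on inputs of length $n$. The verifier uses $O(\log n)$ random bits and reads $q=O(\log\log n)$ symbols, comprising $O(\log n)$ bits in total. It has perfect completeness and soundness error $\eta\le n^{-1/(\log\log n)^\beta}$.*

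*Proof of Theorem 3.* Let the verifier have $R$ random strings, of which $\mu_z$ cause it to read position $z$. For each position $z$ and symbol $\sigma$, create $\mu_z$ variables associated with the pair $(z,\sigma)$.

Create one clause for each random string, with one term for each accepting tuple of answers. The term contains all variables associated with the position–symbol pairs of that tuple. We may assume that every random string has an accepting tuple, since otherwise the input can be rejected at once. The resulting formula $\Phi$ has polynomial size.

A proof that is always accepted gives $\operatorname{opt}(\Phi)\le\sum_z\mu_z\le qR$.

Conversely, suppose $\lambda R$ true variables satisfy $\Phi$. Let $A_z$ be the set of symbols $\sigma$ for which all variables of $(z,\sigma)$ are true. The sum of $|A_z|$ over the positions read has average at most $\lambda$. For at least half of the random strings, therefore, each of these sets has size at most $2\lambda$.

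Choose each proof symbol independently and uniformly from $A_z$, or arbitrarily if $A_z$ is empty. The verifier accepts with probability at least $\frac12(2\lambda)^{-q}$. On a negative input it follows that $2\lambda\ge(2\eta)^{-1/q}$.

The values of $\operatorname{opt}(\Phi)$ in the two cases thus differ by a factor of at least $n^{1/(\log\log n)^{\beta+2}}$ for large $n$. Lemma 3 preserves this gap up to a constant factor, with $N=n^{O(1)}$. Taking $c=\beta+3$ proves the theorem. □

**Remark.** Except when there is no hole, the plans in Theorems 2 and 3 consist of slides. Those results therefore also hold for classical pebble motion, where one robot moves at a time.

Both theorems also hold with two groups of interchangeable robots. Take $\{r\}$, respectively $\{r_1,\dots,r_m\}$, as the first group and all other robots as the second. The upper bounds remain valid, and the lower bounds use only the goals of the first group. In Theorem 3, $r_j$ cannot reach the goal of another clause without crossing a spacer. △

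### E. Maximum distance

**Theorem 4.** *On planar graphs of treewidth two, it is NP-hard to distinguish instances whose optimal maximum distance is $6$ from those where it is at least $8$. Hence approximation within any factor below $4/3$ is NP-hard.*

*Proof.* The *vertex separation number* $\operatorname{vs}(H)$ is the least $\kappa$ for which the vertices of $H$ can be ordered so that every prefix has at most $\kappa$ vertices with a neighbor outside it. It equals the pathwidth [21] and is NP-hard to compute [22]. Replacing each vertex by a 5-clique, and each edge by all edges between the two cliques, changes pathwidth $x$ to $5x+4$ [23]. It is therefore NP-hard to distinguish $\operatorname{vs}(H)\le\kappa$ from $\operatorname{vs}(H)\ge\kappa+5$.

The *core* consists of a left hub, a right hub, and $\kappa+2$ middle vertices adjacent to both hubs. A *stub* is a path of two vertices, at depths one and two, hanging from a hub.

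For each vertex $v$ of $H$, add a left stub and a right stub. A robot $z_v$ travels from depth two of the first to depth two of the second. Regard each edge as two opposite arcs. For each arc $e=(v,u)$, add a right stub $P_e$, a left stub $Q_e$, and three robots:

| Robot | Start | Goal |
|---|---|---|
| $a_e$ | depth one of $P_e$ | a new leaf attached to the start of $z_v$ |
| $b_e$ | depth two of $Q_e$ | depth two of $P_e$ |
| $c_e$ | a new leaf attached to the goal of $z_u$ | depth one of $Q_e$ |

Also attach one spare leaf per robot to the left hub. The instance is solvable: park all robots on spare leaves, shallowest first, and then deliver them, deepest goal first. The graph is planar, bipartite and of treewidth two. Every robot is at distance $6$ from its goal, so the optimum is either $6$ or at least $8$.

Suppose $\operatorname{vs}(H)\le\kappa$, and process the vertices in a witnessing order. To process $v$, move $z_v$ to a free middle vertex. For each arc $e$ leaving $v$, deliver $a_e,b_e,c_e$ in this order through another free middle vertex. Then deliver every waiting $z_u$ whose neighbors have all been processed. At most $\kappa$ robots wait between stages, so two middle vertices are free when a stage begins. Each robot makes six moves.

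Conversely, suppose every robot makes six moves. Then each robot $x$ follows a shortest path and is in the core during a single time interval $[\operatorname{in}(x),\operatorname{out}(x)]$. For an arc $e=(v,u)$, let $x,y$ be consecutive members of the sequence
$$z_v,\ a_e,\ b_e,\ c_e,\ z_u. \tag{3}$$
The way of $x$ into the core and the way of $y$ out of it lie on one path hanging from a hub. If $y$ entered this path before $x$ had left it, $x$ would be trapped. Hence $\operatorname{in}(x)\le\operatorname{out}(y)$.

Order the vertices by the distinct times $\operatorname{in}(z_v)$, and consider the prefix whose robots have entered by time $t$. Let $u$ be in this prefix and have a neighbor $v$ outside it. The first member $y$ of (3) with $\operatorname{in}(y)\le t$ satisfies $\operatorname{out}(y)>t$, so it is in the core at time $t$. Different vertices $u$ yield different robots. The core has $\kappa+4$ vertices, so $\operatorname{vs}(H)\le\kappa+4$. □

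## V. Conclusion and Discussion

Theorems 1, 2 and 4, together with the makespan bound of [12], answer the question raised in [1].

**Theorem 5.** *Unless P = NP, none of total time, makespan, total distance and maximum distance has a polynomial-time approximation scheme on planar graphs. Under the same assumption, total distance has no polynomial-time $N^{1/3-\varepsilon}$-approximation on planar graphs for any $\varepsilon>0$.*

Our large factors concern total distance only. They come from long rotations and transfers of holes, which require many moves but few time steps and few moves per robot. The method gives no superconstant bound for the other three objectives.

Two further questions are left open here. We have not shown that the exponent $1/3$ is optimal. With at most one hole, our factor falls just short of polynomial, although by Lemma 3 any polynomial lower bound for $\operatorname{opt}(\Phi)$ in terms of the formula size would close that gap.

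## References

[1] J. Yu, "Intractability of optimal multirobot path planning on planar graphs," *IEEE Robotics and Automation Letters*, 1(1):33–40, 2016. arXiv:1504.02072.

[2] R. M. Wilson, "Graph puzzles, homotopy, and the alternating group," *J. Combin. Theory Ser. B*, 16:86–96, 1974.

[3] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," *FOCS*, 1984.

[4] J. Yu and D. Rus, "Pebble motion on graphs with rotations: Efficient feasibility tests and planning," *WAFR*, 2014.

[5] D. Ratner and M. Warmuth, "The $(n^2-1)$-puzzle and related relocation problems," *J. Symbolic Computation*, 10:111–137, 1990.

[6] J. Yu and S. M. LaValle, "Structure and intractability of optimal multi-robot path planning on graphs," *AAAI*, 2013.

[7] J. Banfi, N. Basilico, and F. Amigoni, "Intractability of time-optimal multirobot path planning on 2D grid graphs with holes," *IEEE Robotics and Automation Letters*, 2017.

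[8] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Computing*, 2019.

[9] T. Geft and D. Halperin, "Refined hardness of distance-optimal multi-agent path finding," *AAMAS*, 2022.

[10] T. Geft, "Hardness of multi-agent path finding on trees: A unified approach," *ESA*, 2026. arXiv:2606.06686.

[11] H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, and S. Koenig, "Multi-agent path finding with payload transfers and the package-exchange robot-routing problem," *AAAI*, 2016.

[12] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler, "Exact algorithms and lowerbounds for multiagent pathfinding: Power of treelike topology," *AAAI*, 2024. arXiv:2312.09646.

[13] X. Tan and A. Grastien, "Inapproximability of optimal multi-agent pathfinding problems," *AAAI*, 2025.

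[14] C. H. Papadimitriou, P. Raghavan, M. Sudan, and H. Tamaki, "Motion planning on a graph," *FOCS*, 1994.

[15] R. Hassin, J. Monnot, and D. Segev, "Approximation algorithms and hardness results for labeled connectivity problems," *J. Combinatorial Optimization*, 2007.

[16] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, 2004.

[17] I. Dinur, P. Harsha, and G. Kindler, "Polynomially low error PCPs with polyloglog $n$ queries via modular composition," *STOC*, 2015. arXiv:1505.06362.

[18] S. Hirahara, "NP-hardness of learning programs and partial MCSP," *FOCS*, 2022.

[19] K. Gao, S. W. Feng, and J. Yu, "On minimizing the number of running buffers for tabletop rearrangement," *Robotics: Science and Systems*, 2021.

[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, 2000.

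[21] N. G. Kinnersley, "The vertex separation number of a graph equals its path-width," *Information Processing Letters*, 1992.

[22] S. Arnborg, D. G. Corneil, and A. Proskurowski, "Complexity of finding embeddings in a $k$-tree," *SIAM J. Algebraic and Discrete Methods*, 1987.

[23] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks, "Approximating treewidth, pathwidth, frontsize, and shortest elimination tree," *J. Algorithms*, 1995.
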